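\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,mathtools,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Capital requirements and the L{\o}kka--Zervos dichotomy]{Capital requirements that restore the L{\o}kka--Zervos dichotomy in diffusion models with stochastic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

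\begin{abstract}
We consider the optimization of absolutely continuous dividends and optional capital injections for a surplus diffusion whose coefficients depend on a Markov factor. The factor has continuous paths, a compact state space and continuous positive transition densities. With a constant ruin level, the L{\o}kka--Zervos dichotomy (always inject or never inject) can fail in such a model. We prove that a factor-dependent ruin level, or capital requirement, restores it. Under Lipschitz, growth and nondegeneracy conditions, and without concavity, there is a continuous requirement with any prescribed nonnegative minimum for which the dichotomy holds at every injection cost.

Suppose further that the volatility depends only on the factor, and that the drift and the dividend bound are concave and nondecreasing in the surplus. Then an optimal policy is a refraction or a refraction--reflection strategy. If the critical cost separating these two cases exceeds one, the dichotomy fails for every other continuous requirement with the same minimum. The critical cost is also the exact limit of voluntary financing. From a point on the graph of the requirement, there is a ruin-free strategy, possibly history dependent, that shareholders never wish to abandon if and only if the injection cost does not exceed it.

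\smallskip
\noindent AMS 2020 Subject Classifications: 93E20, 60J60, 91G50, 47H10.
\end{abstract}

\maketitle

\section{Introduction}

We study the dividend and capital injection problem of Gu\'erin, Mata, Renaud and Roch \cite{GMRR} for a firm whose profitability and risk change with a stochastic factor $Y$. Dividends are paid at a rate bounded by a function of the surplus. Capital can be raised at any time at a cost $\beta>1$ per unit, and shareholders are free to let the firm fail.

When there is no factor, this freedom leads to a simple alternative. Either shareholders rescue the firm every time or they never do, so the value function $V$ equals the value $V_c$ with forced injections or the value $V_d$ without injections. L{\o}kka and Zervos \cite{LZ} found this dichotomy for a Brownian surplus. It was extended to dividend restrictions in \cite{LL}, to level-dependent bounds on the dividend rate in \cite{RRS}, to ruin penalties in \cite{MFRS}, and to diffusions with concave drift in \cite{GMRR}. With downward jumps, the decision also depends on the size of the deficit \cite{GK,LP}.

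All these models have one state variable. In the diffusion case the firm reaches its ruin level in the same state every time, so shareholders always face the same decision. A factor removes this mechanism. In the random profitability model of Reppen, Rochet and Soner \cite[Section 6.1]{RRSo}, numerical solutions show that equity is issued only when profitability is high enough. The problem with forced injections has been studied for general Markov additive processes by Noba \cite{Noba}, but it does not ask whether shareholders are willing to inject. Two questions therefore arise. Does the dichotomy have a counterpart in higher dimensions? And when can a firm be kept alive forever by shareholders who may walk away?

We answer both by letting the ruin level depend on the factor. The firm is closed when its surplus falls below $\phi(Y)$, and we call $\phi$ a \emph{capital requirement}. Exogenous state-dependent rules are considered in \cite[Section 6.2]{RRSo} and \cite{FMR}. Here $\phi$ is the unknown. We look for a \emph{balanced} requirement, which makes a rescue equally attractive in all states of the factor.

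Our first main result, Theorem~\ref{thm:main}, holds for a continuous factor on a compact space with continuous positive transition densities. The drift and the volatility may depend on both the surplus and the factor, subject to the Lipschitz, growth and nondegeneracy conditions of Assumption~\ref{as:coef}. For every $a\ge0$ there is a balanced requirement with minimum $a$. It has a critical cost $\beta^*\ge1$ such that $V=V_c$ when $\beta\le\beta^*$ and $V=V_d$ when $\beta\ge\beta^*$.

For the remaining results we also assume that the volatility depends only on the factor, and that the drift and the dividend bound are concave and nondecreasing in the surplus. The balanced requirement $\phi_a$ with minimum $a$ and its critical cost $\beta_a$ are then unique. Theorems~\ref{thm:unique} and~\ref{thm:frontier} show the following.
\begin{itemize}
\item An optimal policy pays at the maximal rate above a factor-dependent threshold, and either always or never injects at $\phi_a(Y)$.
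\item If $\beta_a>1$, the dichotomy fails for every other continuous requirement with minimum $a$. Such a requirement already leads shareholders to accept ruin at cost $\beta_a$.
\item No history-dependent arrangement does better. From a point on the graph of $\phi_a$, a ruin-free strategy that shareholders never wish to abandon exists if and only if $\beta\le\beta_a$.
\end{itemize}
The requirement that restores the dichotomy is thus also the one that prevents default for the widest range of costs. The gain can be large: Section~\ref{sec:additive} gives firms for which no constant requirement prevents default at any cost $\beta>1$, although $\beta_a>1$.

Balanced requirements are analogous to the ``not too tight'' solvency constraints of Alvarez and Jermann \cite{AJ} and the self-enforcing debt limits of Hellwig and Lorenzoni \cite{HL}, which make a borrower indifferent to default in every state. Formally, when $\beta^*>1$, they are free boundaries on which the solution of the HJB equation satisfies both $v=0$ and $\partial_xv=\beta^*$, as in Serrin's overdetermined problem \cite{Serrin}.

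Our proofs do not use that equation, and $\phi(Y)$ need not be a semimartingale. We write the balance condition as an additive eigenvalue problem for a monotone operator on continuous functions, in the spirit of nonlinear Perron--Frobenius theory \cite{GG}. Two estimates are central. The operator contracts moduli of continuity up to a small error, which provides compactness as in Darbo's theorem \cite{Darbo}. It also preserves a bound on the oscillation. Uniqueness follows from a version of the sliding method \cite{BN}. The postponement of injections, carried out pathwise in \cite{RRS}, is replaced by an identity in expectation that allows a surplus-dependent volatility.

\subsection{Model and problem formulation}

Let $(E,d)$ be a compact metric space, and let $(Y,W)$ be the coordinate process on the space of continuous paths in $E\times\R^n$. Let $(\p_y)_{y\in E}$ be a Borel family of laws with $(Y_0,W_0)=(y,0)$ a.s. We write $(\F_t)$ for the usual augmentation of the natural filtration under $\p_y$, and we omit $y$ when it is clear.

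\begin{assump}\label{as:factor}
\leavevmode
\begin{enumerate}
\item $W$ is a standard Brownian motion, and $W^1$ is independent of $(Y,W^2,\dots,W^n)$. For each stopping time $\theta$, on $\{\theta<\infty\}$, the law of $(Y_{\theta+\cdot},W_{\theta+\cdot}-W_\theta)$ given $\F_\theta$ is $\p_{Y_\theta}$.
\item For each $t>0$, the variable $Y_t$ has a density $p_t(y,\cdot)$ with respect to a fixed probability measure of full support, and $p_t$ is continuous and strictly positive on $E\times E$.
\end{enumerate}
\end{assump}

For example, $Y$ may be an elliptic diffusion with smooth coefficients, driven by $W^2,\dots,W^n$, on a compact connected manifold or normally reflected in a smooth bounded domain of any dimension.

The drift $\mu\colon[0,\infty)\times E\to\R$, the volatility $\sigma\colon[0,\infty)\times E\to\R^n$ and the dividend bound $F\colon[0,\infty)\to[0,\infty)$ are continuous. For $x<0$ they take their values at $x=0$.

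\begin{assump}\label{as:coef}
Fix a discount rate $q>0$. There are constants $\Lambda,\underline\sigma>0$ and $r\in[0,q)$ such that:
\begin{enumerate}
\item $\mu$, $\sigma$ and $F$ are $\Lambda$-Lipschitz in $x$, and $F$ is nondecreasing with $F(0)\le\Lambda$;
\item $\mu\ge-\Lambda$, $\mu(0,\cdot)\le\Lambda$, and $x\mapsto\mu(x,y)-rx$ is nonincreasing;
\item $|\sigma|\le\Lambda$ and $\sigma_1\ge\underline\sigma$.
\end{enumerate}
\end{assump}

These two assumptions hold throughout. The next one is used only where stated.

\begin{assump}\label{as:conc}
The volatility $\sigma$ does not depend on $x$. The functions $\mu(\cdot,y)$ and $F$ are nondecreasing and concave on $[0,\infty)$.
\end{assump}

A strategy $\pi=(\ell,K)$ consists of a nonnegative progressive process $\ell$ and an adapted nondecreasing process $K$ with $K_0=0$. We take $K$ left-continuous, so $K_t$ is the capital injected strictly before $t$. The surplus $X=X^\pi$ solves
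\[
\dd X_t=(\mu(X_t,Y_t)-\ell_t)\dd t+\sigma(X_t,Y_t)\cdot\dd W_t+\dd K_t,\qquad X_0=x\ge0 .
\]
The strategy is \emph{admissible} from $(x,y)$ if $\ell_t\le F(X_t)$ for all $t$ and $\E\int_{[0,\infty)}e^{-qt}\dd K_t<\infty$.

A \emph{requirement} is a continuous function $\phi\colon E\to[0,\infty)$. The ruin time and the discounted gain are
\[
\tau^\pi=\inf\{t>0:X_t<\phi(Y_t)\},\qquad
\Gamma^\pi_t=\int_0^te^{-qs}\ell_s\dd s-\beta\int_{[0,t)}e^{-qs}\dd K_s ,
\]
and the performance of $\pi$ is $J(x,y;\pi)=\E_y[\Gamma^\pi_{\tau^\pi}]$. Let $\Pi$ be the set of admissible strategies, $\Pi_d$ the subset with $K\equiv0$, and $\Pi_c$ the subset with $\tau^\pi=\infty$ a.s. For $x\ge\phi(y)$, let $V$, $V_d$ and $V_c$ be the suprema of $J$ over these three sets. We also use $V_c$ for $0\le x<\phi(y)$, where an immediate injection is needed, and we allow $\beta=1$ in auxiliary statements. Discounted terms are zero at time $\infty$.

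Two facts will be used repeatedly. If $x\ge\phi(y)$ and $\tau=\tau^\pi$ is finite, then $X_\tau=\phi(Y_\tau)$, because $X$ has no downward jumps. Also, shareholders can stop all payments at any stopping time $\theta\le\tau^\pi$, so $V\ge\E[\Gamma^\pi_\theta]$. In particular, $V\ge0$.

We say that \emph{the dichotomy holds for $\phi$} if $V=\max\{V_c,V_d\}$ on $\{x\ge\phi(y)\}$ for every $\beta>1$. The value of a commitment to rescue the firm, measured at the boundary, is
\[
G^\phi_\beta(y)=V_c(\phi(y),y).
\]

\begin{definition}
A requirement $\phi$ is \emph{balanced}, with \emph{critical cost} $\beta^*\ge1$, if $G^\phi_{\beta^*}$ is equal to a constant $g\le0$, and $g=0$ when $\beta^*>1$.
\end{definition}

The case $\beta^*=1$ describes a firm that is not worth rescuing at any cost $\beta>1$.

\subsection{Organization of the paper}

Section~\ref{sec:Vc} establishes the properties of $V_c$ that we need. Section~\ref{sec:balanced} proves the existence and uniqueness of balanced requirements. Section~\ref{sec:refraction} finds an optimal strategy in $\Pi_c$, and Section~\ref{sec:main} states and proves the main theorems. Three technical proofs are in the appendices.

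\section{Analytical properties of the value function $V_c$}\label{sec:Vc}

Fix a requirement $\phi$ and $\beta\ge1$. The letter $c$ denotes constants that may change from line to line. Set
\[
h(x,y)=qx-\mu(x,y),\qquad \gamma=1-\frac1\beta,\qquad \alpha=\frac{\Lambda}{q-r+\Lambda}<1 .
\]
For $x\ge0$, the function $h$ increases in $x$ with slope at least $q-r$, and $h(x,y)\ge(q-r)x-\Lambda$. For $\pi\in\Pi_c$, let $\sL=\E\int_0^\infty e^{-qt}\ell_t\dd t$ and $\sK=\E\int_{[0,\infty)}e^{-qt}\dd K_t$.

\begin{lemma}
For every admissible $\pi$ and every stopping time $\theta\le\tau^\pi$,
\begin{equation}\label{eq:identity}
\E\big[\Gamma^\pi_\theta+\beta e^{-q\theta}X_\theta\big]=\beta x-\beta\,\E\int_0^\theta e^{-qt}\big(h(X_t,Y_t)+\gamma\ell_t\big)\dd t ,
\end{equation}
and all terms are integrable. If $\pi\in\Pi_c$, then
\begin{equation}\label{eq:bounds}
\E[e^{-q\theta}X_\theta]\le x+\frac\Lambda q+\sK,\qquad \sL\le\frac\Lambda q+\alpha(x+\sK).
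\end{equation}
\end{lemma}

\begin{proof}
For bounded $\theta$, It\^o's formula gives
\begin{equation}\label{eq:budget}
\E[e^{-q\theta}X_\theta]+\E\int_0^\theta e^{-qt}\big(h(X_t,Y_t)+\ell_t\big)\dd t=x+\E\int_{[0,\theta)}e^{-qt}\dd K_t .
\end{equation}
For general $\theta$, apply this at $\theta\wedge t$. It shows that $\E\int_0^\theta e^{-qs}X_s\dd s<\infty$, so $\E[e^{-qt}X_t;\,t<\theta]\to0$ along a sequence. Hence \eqref{eq:budget} holds for all $\theta\le\tau^\pi$. This proves \eqref{eq:identity} and the first bound.

Put $\mathsf X=\E\int_0^\infty e^{-qt}X_t\dd t$. Then $(q-r)\mathsf X+\sL\le x+\Lambda/q+\sK$ and $\sL\le\Lambda/q+\Lambda\mathsf X$. Adding these inequalities with weights $\alpha$ and $1-\alpha$ gives the second bound.
\end{proof}

It follows that $V_c(x,y)=\beta\big(x-C^\phi_\gamma(x,y)\big)$, where
\begin{equation}\label{eq:C}
C^\phi_\gamma(x,y)=\inf_{\pi\in\Pi_c}\E\int_0^\infty e^{-qt}\big(h(X_t,Y_t)+\gamma\ell_t\big)\dd t
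=x+\inf_{\pi\in\Pi_c}\big(\sK-(1-\gamma)\sL\big).
\end{equation}
We use this definition for all $\gamma\in[0,1]$, and we omit indices that are fixed.

\subsection{Reflected strategies and dynamic programming}

Given a progressive process $u$ with values in $[0,\infty]$, the \emph{reflected strategy} $\pi^u=(\ell^u,K^u)$ is defined by $\ell^u=u\wedge F(X^u)$ and, for $t>0$,
\begin{equation}\label{eq:skorokhod}
\begin{gathered}
X^u_t=x+I_t+K^u_t,\qquad K^u_t=\sup_{s\le t}\big(\phi(Y_s)-x-I_s\big)^+,\\
I_t=\int_0^t\big(\mu(X^u_s,Y_s)-\ell^u_s\big)\dd s+\int_0^t\sigma(X^u_s,Y_s)\cdot\dd W_s .
\end{gathered}
\end{equation}
The map $I\mapsto K^u$ is Lipschitz for the uniform norm, so Picard iteration gives a unique strong solution. We call $u$ the \emph{nominal rate}.

\begin{lemma}\label{lem:comp}
Let $\pi'=(\ell',K')$ be admissible from $(x',y)$, with $x'\ge x$ and $\ell'\le u$. Then $X^u\le X^{\pi'}$ up to time $\tau^{\pi'}$.
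\end{lemma}

\begin{proof}
Let $D=X^u-X^{\pi'}$. On $\{\tau^{\pi'}>0\}$ we have $D_{0+}\le0$, and later jumps decrease $D$. If $D_t>0$ before $\tau^{\pi'}$, then $X^u_t>\phi(Y_t)$, so $K^u$ does not grow. Also $\ell^u_t\ge\ell'_t$, since $F$ is nondecreasing. It\^o's formula for $(D^+)^2$ and Gronwall's lemma give $D^+=0$.
\end{proof}

Let $R\ge x\vee\max\phi$. Let $\bar X$ start from $R$, pay no dividends and be reflected at the constant level $R$. Its injections up to time $t$ are at most $\Lambda t+\sup_{s\le t}|\int_0^s\sigma\cdot\dd W|$. Their expected discounted total is therefore at most a constant $c_0$ independent of $R$ and $y$. Lemma~\ref{lem:comp} and Gronwall's lemma give
\begin{equation}\label{eq:dom}
X^u\le X^0\le\bar X,\qquad \E\bar X_t\le c(1+R+t)e^{rt},\qquad \E\sup_{t\le1}\bar X_t\le c(1+R).
\end{equation}
In particular, every $\pi^u$ belongs to $\Pi_c$, and $-\Lambda/q\le C(x,y)$ and $C(R,y)\le R+c_0$.

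The cost in \eqref{eq:C} is nondecreasing in $X$ and $\ell$. Taking $u=\ell'$ in Lemma~\ref{lem:comp}, we see that the infimum can be restricted to reflected strategies. We also see that $C$ is nondecreasing in $x$ and $\phi$. By \eqref{eq:skorokhod}, $C(\cdot,y)$ is constant on $[0,\phi(y)]$.

For two sets of data bounded by $R$, the usual Lipschitz estimate for \eqref{eq:skorokhod} is
\begin{equation}\label{eq:stab}
\E\sup_{s\le t}|X^u_s-\tilde X^{\tilde u}_s|^2\le c_t\Big(|x-\tilde x|^2+\|\phi-\tilde\phi\|_\infty^2+\E\int_0^t\big|u_s\wedge F(\bar X_s)-\tilde u_s\wedge F(\bar X_s)\big|^2\dd s\Big).
\end{equation}
By \eqref{eq:dom}, the cost incurred after a large time is uniformly small. Hence $C^\phi_\gamma(x,y)$ is continuous in $(\gamma,\phi,x)$, uniformly in $y$.

\begin{proposition}[Dynamic programming principle]\label{prop:dpp}
The function $V_c$ is Borel. Let $\pi$ be admissible, put $M_t=\Gamma^\pi_t+e^{-qt}V_c(X_t,Y_t)$, and let $\theta\le\theta'\le\tau^\pi$ be stopping times.
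\begin{enumerate}
\item We have $\E[M_{\theta'}\mid\F_\theta]\le M_\theta$.
\item For each $\eps>0$, some $\hat\pi\in\Pi_c$ agrees with $\pi$ before $\theta$ and satisfies $\E[\Gamma^{\hat\pi}_\infty\mid\F_\theta]\ge M_\theta-\eps$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:dpp}. By \eqref{eq:identity}, it follows that, for $\gamma<1$ and $t>0$,
\begin{equation}\label{eq:dppC}
C(x,y)=\inf_u\E_y\Big[\int_0^te^{-qs}\big(h(X^u_s,Y_s)+\gamma\ell^u_s\big)\dd s+e^{-qt}C(X^u_t,Y_t)\Big].
\end{equation}

\subsection{Strict monotonicity and regularity}

Let $Z$ be the uncontrolled surplus started from $z$, and let $\rho$ be its hitting time of $-1$. By comparison, a controlled surplus started from $z$ stays below $Z$ until capital is injected. Set $\zeta_\delta=\inf\{t:d(Y_t,Y_0)\ge\delta\}$.

\begin{lemma}\label{lem:descent}
Let $\delta,R>0$.
\begin{enumerate}
\item We have $\sup_y\p_y(\zeta_\delta\le t)\to0$ as $t\downarrow0$.
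\item The probability $\p_y(\rho<1\wedge\zeta_\delta)$ is bounded away from zero for $(z,y)\in[0,R]\times E$.
\item For every $(x,y)$ and every nonempty open $U\subset E$, there is a stopping time $\theta\ge1$ with $\p_y(\theta<\infty)>0$ such that, on $\{\theta<\infty\}$, we have $Y_\theta\in U$ and $X^u_\theta=\phi(Y_\theta)$ for every $u$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:descent}.

\begin{proposition}\label{prop:strict}
If $\psi\ge\phi$ and $\psi\ne\phi$, then $C^\psi_\gamma>C^\phi_\gamma$ everywhere.
\end{proposition}

\begin{proof}
Let $\pi=(\ell,K)$ avoid ruin for $\psi$, and let $X^\ell$ and $X^0$ be reflected at $\phi(Y)$. Then $X^\ell\le X^\pi$ and $X^\ell\le X^0$, so $X^\pi-X^\ell\ge(\psi(Y)-X^0)^+$ at positive times. Therefore
\[
C^\psi_\gamma(x,y)-C^\phi_\gamma(x,y)\ge(q-r)\,\E\int_0^\infty e^{-qt}\big(\psi(Y_t)-X^0_t\big)^+\dd t .
\]
The right side is positive by Lemma~\ref{lem:descent}(3) with $U=\{\psi>\phi\}$ and continuity of paths.
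\end{proof}

\begin{proposition}\label{prop:slope}
For each $R>0$ there is $\kappa_R\in(0,1)$, independent of $\phi$, $\gamma$ and $y$, such that
\[
0\le C(x',y)-C(x,y)\le\kappa_R(x'-x),\qquad 0\le x\le x'\le R .
\]
\end{proposition}

\begin{proof}
We may assume $x\ge\phi(y)$. Let $X$ be a reflected surplus from $x$ with actual dividend rate $\ell$. It is also the reflected surplus with nominal rate $\ell$. Let $X'$ be the reflected surplus from $x'$ with nominal rate $\ell$. Lemma~\ref{lem:comp} gives $X\le X'$, so $X'$ also pays exactly $\ell$.

The two processes coincide once $X'$ has touched $\phi(Y)$. This happens before the time $\rho$ associated with $z=x'$. Until they meet, $D=X'-X$ satisfies
\[
\dd D_t=D_t(m_t\dd t+\varsigma_t\cdot\dd W_t)-\dd K_t,
\]
where $K$ is the injection process of $X$, and the difference quotients $m$ and $\varsigma$ satisfy $-\Lambda\le m\le r$ and $|\varsigma|\le\Lambda$. Let $\mathcal E$ be the stochastic exponential of $\int\varsigma\cdot\dd W$, and put $N_t=e^{-\int_0^t(q-m_s)\dd s}\mathcal E_t$. Then $e^{-qt}D_t\le(x'-x)N_t\ind_{\{t<\rho\}}$. The process $N+\int(q-m)N\dd t$ is a nonnegative local martingale, so the difference of the two costs is
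\[
\E\int_0^\infty e^{-qt}(q-m_t)D_t\dd t\le(x'-x)\big(1-\E[N_\rho;\rho\le1]\big).
\]
Since $\E[\mathcal E_1^{-1}]\le e^{\Lambda^2}$, the Cauchy--Schwarz inequality gives
\[
\E[N_\rho;\rho\le1]\ge e^{-q-\Lambda}\,\E[\mathcal E_1;\rho\le1]\ge e^{-q-\Lambda-\Lambda^2}\,\p(\rho\le1)^2 .
\]
Lemma~\ref{lem:descent}(2) completes the proof.
\end{proof}

Thus $V_c$ is nondecreasing and $\beta$-Lipschitz in $x$. Taking $\gamma=1$ and using $C_1(x+1,y)\ge x+1$, we also obtain
\begin{equation}\label{eq:k}
\sK\ge k(x):=1-\kappa_{x+1}>0\qquad\text{for every $\pi\in\Pi_c$ started from $x$.}
\end{equation}
Since the same bound holds uniformly for $x$ in bounded sets, $G^\phi_\beta$ decreases strictly in $\beta$ and tends uniformly to $-\infty$ as $\beta\to\infty$.

Write $w_\phi(\delta)=\sup\{|\phi(y)-\phi(y')|:d(y,y')\le\delta\}$. The next estimate is the source of compactness.

\begin{proposition}\label{prop:modulus}
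Given $R,\delta,\eps>0$, there is $\eta>0$ such that, for all requirements $\phi\le R$, all $\gamma\in[0,1]$ and all $x\in[0,R]$,
\[
|C(x,y)-C(x,y')|\le\kappa_R\,w_\phi(\delta)+\eps\qquad\text{whenever }d(y,y')\le\eta .
\]
In particular, $C$, $V_c$ and $G^\phi_\beta$ are continuous.
\end{proposition}

\begin{proof}
By continuity in $\gamma$, we may assume $\gamma<1$. Let $d(y,y')\le\delta/2$, and put
\[
z=x\vee\phi(y),\qquad z'=x\vee\max\{\phi(y''):d(y,y'')\le\delta\}.
\]
Then $0\le z'-z\le w_\phi(\delta)$. For a reflected surplus started from $x_0\le R$, formula \eqref{eq:skorokhod} gives
\[
x_0-I^*_t\le X^u_t\le\Big(x_0\vee\max_{s\le t}\phi(Y_s)\Big)+2I^*_t,\qquad I^*_t=\sup_{s\le t}|I_s| .
\]
By \eqref{eq:dom}, $\E I^*_t\le c\sqrt t$ for $t\le1$, where $c$ depends only on $R$ and the model. In \eqref{eq:dppC}, the running cost and the discount factor contribute $O(t)$. Since $C$ is nondecreasing and $1$-Lipschitz in $x$,
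\begin{align*}
C(x,y)=C(z,y)&\ge\E_y[C(z,Y_t)]-c\sqrt t,\\
C(x,y')\le C(z',y')&\le\E_{y'}[C(z',Y_t)]+c\sqrt t+R\,\p_{y'}(\zeta_{\delta/2}\le t).
\end{align*}
For the second line, we used that $\phi(Y_s)\le z'$ for $s\le\zeta_{\delta/2}$. As $C$ is uniformly bounded on $[0,R]\times E$, Proposition~\ref{prop:slope} yields
\[
C(x,y')-C(x,y)\le\kappa_Rw_\phi(\delta)+c\|p_t(y,\cdot)-p_t(y',\cdot)\|_\infty+c\sqrt t+R\,\p_{y'}(\zeta_{\delta/2}\le t).
\]
Choose $t$ by Lemma~\ref{lem:descent}(1), and then $\eta\le\delta/2$ by uniform continuity of $p_t$. Exchanging $y$ and $y'$ finishes the proof.
\end{proof}

\section{Balanced capital requirements}\label{sec:balanced}

Define $T_\gamma\phi(y)=C^\phi_\gamma(0,y)$. Since $C(\cdot,y)$ is constant on $[0,\phi(y)]$,
\begin{equation}\label{eq:GT}
G^\phi_\beta=\beta\,(\phi-T_\gamma\phi).
\end{equation}
So we look for $\phi$ and $\gamma$ such that $T_\gamma\phi-\phi$ is constant.

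\subsection{Existence}

The following bound rests on an alternative. If the factor is likely to visit the region where the requirement is very high, then forced injections are expensive from every state. If it is not, a firm with a large surplus can almost ignore the requirement.

\begin{lemma}\label{lem:osc}
For each $a\ge0$ there is $R>a$ such that $\max T_\gamma\phi-\min T_\gamma\phi\le R-a$ whenever $a\le\phi\le R$ and $\gamma\in[0,1]$.
\end{lemma}

\begin{proof}
Let $S(x,y)=C(x,y)-x=\inf_{\Pi_c}(\sK-(1-\gamma)\sL)$. We have $T_\gamma\phi(y)\le C(R,y)$ and $T_\gamma\phi(y_0)=C(a,y_0)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
S(R,y)\le S(a,y_0)\qquad\text{for all }y,y_0\in E .
\end{equation}

\emph{Step 1: a lower bound.} By \eqref{eq:bounds}, every $\pi\in\Pi_c$ started from $a$ satisfies
\begin{equation}\label{eq:low}
\sK-(1-\gamma)\sL\ge(1-\alpha)\sK-(1-\gamma)(\Lambda/q+a).
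\end{equation}
Let $k_1=(1-\alpha)k(a)/2$. We choose $x_1\ge0$, independent of $\phi$ and $\gamma$, so that $f=F(x_1)$ satisfies
\begin{equation}\label{eq:low2}
S(a,y_0)\ge k_1-(1-\gamma)f/q .
\end{equation}
If $F$ is unbounded, take $f\ge\Lambda+qa$ and use \eqref{eq:k} and \eqref{eq:low}. If $F$ is bounded, take $f\ge\sup F-qk_1$ and use \eqref{eq:k} and $\sL\le\sup F/q$.

Now let $\eps\in(0,1)$ and $R>2(a\vee x_1)$, both to be fixed below. Set
\[
\theta=\inf\{t\ge\eps:\phi(Y_t)\ge R/2\},\qquad H(y)=\E_y[e^{-q\theta}].
\]
The Markov property at time $\eps$ gives $H(y)\le A_\eps H(y_0)$, where $A_\eps=\max p_\eps/\min p_\eps$.

\emph{Step 2: the high region is likely.} By \eqref{eq:bounds}, every $\pi\in\Pi_c$ from $(a,y_0)$ satisfies $RH(y_0)/2\le a+\Lambda/q+\sK$. By \eqref{eq:low}, there is $c_1$, independent of $R$ and $\eps$, such that $RH(y_0)\ge c_1$ implies $S(a,y_0)\ge c_0$. Since $S(R,y)\le c_0$, this proves \eqref{eq:goal} in that case.

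\emph{Step 3: the high region is unlikely.} Otherwise, $H(y)\le A_\eps c_1/R$. From $(R,y)$, pay dividends at the constant rate $f$ and reflect at $\phi(Y)\vee(R/2)$. This strategy is in $\Pi_c$, because $f\le F(R/2)$. Put
\[
N_t=(\Lambda+f)t+\sup_{s\le t}\Big|\int_0^s\sigma\cdot\dd W\Big| ,
\]
so that $\E N_t^2\le c(t+t^2)$. In the supremum in \eqref{eq:skorokhod}, separate the times $s\le\eps$, $\eps\le s<\theta$ and $s\ge\theta$. This gives
\[
K_t\le N_\eps+(N_t-R/2)^++N_t\ind_{\{\theta\le t\}} .
\]
Using $(N_t-R/2)^+\le N_t^2/R$ and the Cauchy--Schwarz inequality, we obtain
\[
\sK=q\int_0^\infty e^{-qt}\,\E K_t\dd t\le c\Big(\sqrt\eps+\frac1R+\sqrt{A_\eps c_1/R}\Big),
\]
with $c$ independent of $R$, $\eps$ and $\phi$. Fix $\eps$ small and then $R$ large, so that the right side is at most $k_1$. Then $S(R,y)\le k_1-(1-\gamma)f/q$, and \eqref{eq:goal} follows from \eqref{eq:low2}.
\end{proof}

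\begin{theorem}\label{thm:exist}
For every $a\ge0$ there is a balanced requirement with minimum $a$.
\end{theorem}

\begin{proof}
Take $R$ from Lemma~\ref{lem:osc}, and let $\bar\kappa=(1+\kappa_R)/2$. Put $\delta_0=1$. Let $\delta_{j+1}$ be the number $\eta$ given by Proposition~\ref{prop:modulus} for $\delta=\delta_j$ and $\eps=(\bar\kappa-\kappa_R)R\bar\kappa^j$. For requirements $\phi\le R$,
\begin{equation}\label{eq:induct}
w_\phi(\delta_j)\le R\bar\kappa^j\quad\Longrightarrow\quad w_{T_\gamma\phi}(\delta_{j+1})\le R\bar\kappa^{j+1}.
\end{equation}
The set $\mathcal K$ of continuous functions with $a\le\phi\le R$ and $w_\phi(\delta_j)\le R\bar\kappa^j$ for all $j$ is nonempty and convex. It is compact by the Arzel\`a--Ascoli theorem. Let $e=\min T_\gamma\phi-a$, and consider
\[
(\phi,\gamma)\longmapsto\big(T_\gamma\phi-e,\ (\gamma-e)^+\wedge1\big).
\]
This map is continuous. By Lemma~\ref{lem:osc} and \eqref{eq:induct}, it sends $\mathcal K\times[0,1]$ into itself. Schauder's theorem gives a fixed point, at which $\min\phi=a$ and $T_\gamma\phi=\phi+e$.

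If $\gamma=1$, then $e>0$ by \eqref{eq:C} and \eqref{eq:k}, which contradicts the equation for $\gamma$. Hence $\gamma<1$. That equation now gives $e\ge0$, with $e=0$ if $\gamma>0$. By \eqref{eq:GT}, $\phi$ is balanced with $\beta^*=1/(1-\gamma)$ and $g=-\beta^*e$.
\end{proof}

\begin{remark}
Suppose that $\mu\ge\mu_0>0$, $|\sigma|\le\bar\sigma$ and $2\mu_0F(0)>q\bar\sigma^2$. Then every balanced requirement has $\beta^*>1$. Indeed, start at a maximum point $y$ of $\phi$, reflect at the constant level $\phi(y)$ and pay at rate $f=F(0)$. Let $\lambda>0$ solve $\frac12\bar\sigma^2\lambda^2+(f-\mu_0)\lambda=q$. The hypothesis gives $\lambda<2\mu_0/\bar\sigma^2$. It\^o's formula for $e^{-qt-\lambda X_t}$ gives $\sK\le1/\lambda$. Hence $G^\phi_1(y)\ge f/q-1/\lambda=(\mu_0-\bar\sigma^2\lambda/2)/q>0$.
\end{remark}

\subsection{A comparison principle and uniqueness}

Under Assumption~\ref{as:conc}, using the same $(\ell,K)$ from $x+c$ instead of $x$, with $c\ge0$, raises the surplus by at least $c$ at all times. Indeed, the noise cancels in the difference and $\mu$ is nondecreasing. The strategy stays admissible because $F$ is nondecreasing. Therefore
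\begin{equation}\label{eq:shift}
G^{\phi+c}_\beta\ge G^\phi_\beta,\qquad c\ge0 .
\end{equation}

\begin{proposition}[Comparison principle]\label{prop:cp}
Let Assumption~\ref{as:conc} hold, and suppose that $G^\phi_\beta\le g\le G^\psi_\beta$ for a constant $g$. Then either $\psi>\phi$ everywhere, or $\phi-\psi$ is a nonnegative constant and $G^\phi_\beta\equiv G^\psi_\beta\equiv g$. In particular, if $\min\phi=\min\psi$, then $\phi=\psi$.
\end{proposition}

\begin{proof}
Suppose that $c=\max(\phi-\psi)\ge0$, and let $y_0$ attain this maximum. Then $\psi+c\ge\phi$, with equality at $y_0$. By \eqref{eq:shift},
\[
g\le G^{\psi+c}_\beta(y_0)\le G^\phi_\beta(y_0)\le g .
\]
Proposition~\ref{prop:strict} forces $\psi+c=\phi$. Then \eqref{eq:shift} gives $g\le G^\psi_\beta\le G^\phi_\beta\le g$.
\end{proof}

\begin{theorem}\label{thm:leaves}
Under Assumption~\ref{as:conc}, the balanced requirement $\phi_a$ with minimum $a$ and its critical cost $\beta_a$ are unique. The map $a\mapsto\beta_a$ is continuous and nondecreasing. Every point with $x\ge\phi_0(y)$ lies on the graph of exactly one $\phi_a$.
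\end{theorem}

\begin{proof}
Let $\phi$ and $\psi$ be balanced, with pairs $(\beta,g)$ and $(\beta',g')$. By the definition of balance, we can label them so that $\beta\le\beta'$ and $g\le g'$. Then $G^\phi_\beta=g\le g'\le G^\psi_\beta$. By Proposition~\ref{prop:cp}, either $\psi>\phi$ everywhere, or $\phi-\psi$ is a nonnegative constant and $G^\psi_\beta\equiv g$. In the second case $\beta=\beta'$, by strict monotonicity in the cost. This proves uniqueness. It also shows that $a<a'$ implies $\phi_a<\phi_{a'}$ and $\beta_a\le\beta_{a'}$.

For $a$ in a bounded interval, the pairs $(\phi_a,\beta_a)$ are therefore bounded, say with $\phi_a\le R$. Since $T_\gamma\phi_a-\phi_a$ is constant for $\gamma=1-1/\beta_a$, induction with \eqref{eq:induct} for this $R$ shows that the $\phi_a$ are equicontinuous. Limits of balanced pairs are balanced, so uniqueness implies continuity in $a$. Finally, $\phi_a(y)\ge a$ tends to infinity with $a$.
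\end{proof}

\section{An optimal refraction--reflection strategy in $\Pi_c$}\label{sec:refraction}

In this section Assumption~\ref{as:conc} holds, $\phi$ is any requirement, and $\beta\ge1$.

The function $V_c$ is concave in $x$. Indeed, take a convex combination of two strategies in $\Pi_c$ and of their initial points. By concavity of $\mu$, the resulting surplus dominates the same combination of the two surpluses. By concavity and monotonicity of $F$, the combined strategy is admissible. Define
\[
b_\beta(y)=\inf\{x\ge\phi(y):\partial^+_xV_c(x,y)\le1\}.
\]
This Borel function is bounded, since $V_c(x,y)\le\Lambda/q+\alpha x$ by \eqref{eq:bounds} and $G^\phi_\beta$ is bounded. Note that $b_1=\phi$. We write $b=b_\beta$.

The \emph{refraction--reflection strategy} $\pi^b$ pays at rate $\ell^b_t=F(X^b_t)\ind_{\{X^b_t>b(Y_t)\}}$ and reflects the surplus at $\phi(Y)$. Since we have no smoothness in $y$, we use the following lemma, proved in Appendix~\ref{app:null}.

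\begin{lemma}\label{lem:null}
Let $X$ be a continuous adapted process such that $X-\int\sigma(Y)\cdot\dd W$ has finite variation, and let $\xi\colon E\to\R$ be Borel. Then $\{t:X_t=\xi(Y_t)\}$ is a.s.\ Lebesgue null.
\end{lemma}

To construct $X^b$, replace the indicator by $1\wedge j(X_t-b(Y_t))^+$. The corresponding reflected solutions decrease as $j\to\infty$. Their drift integrals are pathwise equi-Lipschitz on bounded intervals, so the convergence is locally uniform and Lemma~\ref{lem:null} applies to the limit. The dividend rates therefore converge at almost every time, and the limit solves the equation. The dividend rate is nondecreasing in $x$, so the argument of Lemma~\ref{lem:comp} gives pathwise uniqueness. Hence $(X^b,Y)$ is a Markov process.

\begin{proposition}\label{prop:refraction}
For $x\ge\phi(y)$, we have $V_c(x,y)=J(x,y;\pi^b)$.
\end{proposition}

\begin{proof}
Let $M^u$ and $M^b$ be the processes of Proposition~\ref{prop:dpp} for $\pi^u$ and $\pi^b$. For $\eps\in(0,1]$, set
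\[
e_\eps(x,y)=\frac{V_c(x,y)-\E M^b_\eps}{\eps}=\sup_u\frac{\E[M^u_\eps-M^b_\eps]}{\eps}\ge0 .
\]
The stochastic integrals in $X^u$ and $X^b$ are the same. By \eqref{eq:skorokhod}, the three quantities $\sup_{s\le\eps}|X^u_s-X^b_s|$, $\sup_{s\le\eps}|K^u_s-K^b_s|$ and $|M^u_\eps-M^b_\eps|$ are therefore at most $c\,\eps\,(1+\sup_{s\le1}\bar X_s)$. In particular, $e_\eps(x,y)\le c(1+x)$.

We claim that $e_\eps(x,y)\to0$ if $x>\phi(y)$ and $V_c(\cdot,y)$ has a derivative $p$ at $x$. By concavity and joint continuity, the one-sided derivatives of $V_c(\cdot,y')$ at $x'$ tend to $p$ as $(x',y')\to(x,y)$. Take any sequence $\eps\downarrow0$, and any $u$ depending on $\eps$. Almost surely, for small $\eps$, neither strategy injects on $[0,\eps]$, and
\[
X^u_\eps-X^b_\eps=-\int_0^\eps(\ell^u_s-\ell^b_s)\dd s+O(\eps^2).
\]
Consequently,
\[
M^u_\eps-M^b_\eps=(1-p)\int_0^\eps(\ell^u_s-\ell^b_s)\dd s+o(\eps).
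\]
If $p>1$, then $\ell^b=0$ on $[0,\eps]$ for small $\eps$. If $p<1$, then $\ell^b=F(X^b)\ge\ell^u-O(\eps)$ there. In all cases, $\limsup\eps^{-1}(M^u_\eps-M^b_\eps)\le0$. The claim follows from the reverse Fatou lemma.

The points excluded from the claim lie on countably many Borel graphs. These are the graph of $\phi$ and the graphs of $y\mapsto\inf\{x\ge\phi(y):\partial_x^+V_c(x,y)\le p\}$, where finite, for rational $p$. By Lemma~\ref{lem:null}, $(X^b,Y)$ spends no time on them.

Let $m(t)=\E M^b_t$. Then $m(0+)=V_c(x,y)$, and $m(t)\to J(x,y;\pi^b)$ as $t\to\infty$ by \eqref{eq:dom}. The Markov property gives $m(t)-m(t+\eps)=\eps\,\E[e^{-qt}e_\eps(X^b_t,Y_t)]$. Integrating in $t$, we find
\[
\frac1\eps\int_0^\eps m(t)\dd t-J(x,y;\pi^b)=\E\int_0^\infty e^{-qt}e_\eps(X^b_t,Y_t)\dd t .
\]
The right side tends to zero by dominated convergence.
\end{proof}

\section{Optimization of capital injections and dividend payments}\label{sec:main}

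\subsection{Solution to the general problem}

We can now state the main results. Costs $\beta$ in these three theorems are greater than one.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:factor} and~\ref{as:coef} hold. For every $a\ge0$ there is a requirement with minimum $a$ for which the dichotomy holds. More precisely, a balanced requirement with minimum $a$ exists, and for every balanced requirement with critical cost $\beta^*$:
\begin{enumerate}
\item if $\beta\le\beta^*$, then $V=V_c$;
\item if $\beta\ge\beta^*$, then $V=V_d$.
\end{enumerate}
Conversely, if the dichotomy holds for $\phi$ and $V=V_c$ for at least one $\beta$, then $\phi$ is balanced.
\end{theorem}

The \emph{pure refraction strategy} at $b$ never injects. It pays at rate $F(X)\ind_{\{X>b(Y)\}}$ until $X$ first reaches $\phi(Y)$, and pays nothing afterwards.

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{as:conc} also hold, and let $a\ge0$.
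\begin{enumerate}
\item Under $\phi_a$, the refraction--reflection strategy at $b_\beta$ is optimal in $\Pi$ if $\beta\le\beta_a$. The pure refraction strategy at $b_{\beta_a}$ is optimal in $\Pi$ if $\beta\ge\beta_a$.
\item Let $\phi\ne\phi_a$ be a requirement with minimum $a$. For every $\beta\ge\beta_a$, we have $V>V_c$ on $\{x\ge\phi(y)\}$, so no ruin-free strategy is optimal.
\item If moreover $\beta_a>1$, then for every $\beta$ in a neighbourhood of $\beta_a$ there is a point at which $V>\max\{V_c,V_d\}$ under $\phi$.
\end{enumerate}
\end{theorem}

The last theorem involves no prescribed requirement. Call an admissible strategy \emph{self-enforcing} if $X_t\ge0$ for all $t$ and
\[
\E[\Gamma^\pi_\infty-\Gamma^\pi_\theta\mid\F_\theta]\ge0\qquad\text{for every stopping time }\theta .
\]
Any nonnegative adapted requirement process that shareholders find it optimal to meet forever produces such a strategy.

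\begin{theorem}\label{thm:frontier}
Let Assumption~\ref{as:conc} also hold. Let $x\ge\phi_0(y)$, and let $a$ be the unique number with $x=\phi_a(y)$. A self-enforcing strategy from $(x,y)$ exists if and only if $\beta\le\beta_a$.
\end{theorem}

\begin{remark}
If $E$ is a single point, every requirement is balanced. Theorem~\ref{thm:main} then gives the dichotomy of \cite{GMRR} for the value functions, without concavity and without the condition $\mu(0)>0$. On the other hand, we assume that $\sigma$ is bounded and $\mu$ is bounded below, which \cite{GMRR} does not. We do not claim uniqueness without Assumption~\ref{as:conc}, nor any regularity of $\phi_a$ beyond continuity.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:frontier}}

We first describe the role of the sign of $G=G^\phi_\beta$.

\begin{lemma}\label{lem:sign}
\leavevmode
\begin{enumerate}
\item If $G\ge0$, then $V=V_c$.
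\item If $G<0$ at some point, then $V>V_c$ on $\{x\ge\phi(y)\}$.
\item If $G(y_0)>0$, then $V>V_d$ at $(\phi(y_0),y_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\pi\in\Pi$ and $\tau=\tau^\pi$, Proposition~\ref{prop:dpp}(1) gives
\begin{equation}\label{eq:paste}
J(x,y;\pi)+\E[e^{-q\tau}G(Y_\tau)]=\E M_\tau\le V_c(x,y).
\end{equation}
This proves (1).

For (2), choose $\eta>0$ such that $U=\{G<-\eta\}$ is nonempty, and take $\theta$ from Lemma~\ref{lem:descent}(3). Following $\pi^u$ and stopping all payments at $\theta$ gives
\[
V(x,y)\ge\E\Gamma^{\pi^u}_\theta=\E M^u_\theta-\E[e^{-q\theta}G(Y_\theta)]\ge J(x,y;\pi^u)+\eta\,\E e^{-q\theta}.
\]
The last term is positive and independent of $u$. Take the supremum over $u$.

For (3), choose $\delta,\eta>0$ such that $G\ge\eta$ on the closed ball of radius $\delta$ around $y_0$. Let $\pi\in\Pi_d$ start from $(\phi(y_0),y_0)$. By Lemma~\ref{lem:descent}(2), the event $A=\{\tau\le1,\ d(Y_\tau,y_0)\le\delta\}$ has probability at least some $p>0$ independent of $\pi$. On $A$, continue after $\tau$ as in Proposition~\ref{prop:dpp}(2), and elsewhere keep $\pi$. This raises the performance by at least $\eta e^{-q}p-\eps$. Hence $V\ge V_d+\eta e^{-q}p$ at this point.
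\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is Theorem~\ref{thm:exist}. Let $\phi$ be balanced. If $1<\beta\le\beta^*$, then $G^\phi_\beta\ge G^\phi_{\beta^*}=0$, and Lemma~\ref{lem:sign}(1) gives $V=V_c$.

For (2), note that $V$ is nonincreasing in $\beta$ and $V_d$ does not depend on $\beta$. It thus suffices to prove $V\le V_d$ when $\beta=\beta^*$, including the case $\beta^*=1$. Let $\pi=(\ell,K)\in\Pi$ and $\tau=\tau^\pi$. Let $\theta$ be the first time at which the reflected surplus $X^\ell$ equals $\phi(Y)$. Lemma~\ref{lem:comp} gives $X^\ell\le X^\pi$ up to $\tau$, and so $\theta\le\tau$. On $\{\theta<\infty\}$,
\[
V_c(X^\pi_\theta,Y_\theta)\le g+\beta(X^\pi_\theta-X^\ell_\theta).
\]
Using $g\le0$ and Proposition~\ref{prop:dpp}(1), we get
\begin{align*}
J(x,y;\pi)&=\E M_\tau-g\,\E e^{-q\tau}\le\E M_\theta-g\,\E e^{-q\theta}\\
&\le\E\big[\Gamma^\pi_\theta+\beta e^{-q\theta}(X^\pi_\theta-X^\ell_\theta)\big]\le\E\Gamma^{\pi^\ell}_\theta .
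\end{align*}
The last inequality follows from \eqref{eq:identity} for $\pi$ and $\pi^\ell$, since $\pi^\ell$ has the smaller surplus and the smaller dividend rate. The strategy $\pi^\ell$ does not inject before $\theta$, so $\E\Gamma^{\pi^\ell}_\theta\le V_d(x,y)$.

For the converse, Lemma~\ref{lem:sign}(2) and (3) show that $G^\phi_\beta$ cannot take both signs for any $\beta>1$. By hypothesis, $G^\phi_\beta\ge0$ for some $\beta>1$. Let $\beta^*<\infty$ be the largest such cost. For $\beta>\beta^*$, the function $G^\phi_\beta$ is negative somewhere, and hence nonpositive everywhere. By continuity, $G^\phi_{\beta^*}\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The first assertion of (1) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:refraction}. For the second, we must show that the pure refraction strategy attains $V_d$. Work at cost $\beta_a$, and let $\theta$ be the first time that $X^b=\phi_a(Y)$. Optimality of $\pi^b$ in $\Pi_c$ gives $\E M^b_\theta=V_c$, so the pure refraction strategy earns $V_c-g\,\E e^{-q\theta}$. By \eqref{eq:paste}, any $\pi\in\Pi_d$ earns at most $V_c-g\,\E e^{-q\tau^\pi}$. This settles the case $g=0$. If $g<0$, then $\beta_a=1$ and $b=\phi_a$. The strategy then pays at the maximal rate until $\theta$, so $\theta\le\tau^\pi$ by Lemma~\ref{lem:comp} with $u\equiv\infty$. The same conclusion follows.

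Now let $\phi\ne\phi_a$ have minimum $a$. By Proposition~\ref{prop:cp}, the function $G^\phi_{\beta_a}-g$ takes both signs. Since $g\le0$, the function $G^\phi_\beta$ is negative somewhere for every $\beta\ge\beta_a$. Lemma~\ref{lem:sign}(2) proves (2). If $\beta_a>1$, then $g=0$, and $G^\phi_\beta$ takes both signs for $\beta$ near $\beta_a$. Lemma~\ref{lem:sign}(2) and (3) prove (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We compute $V_c$ with the requirement $\phi_a$. If $\beta\le\beta_a$, then $V_c\ge0$ on $\{x\ge\phi_a(y)\}$. Optimality of $\pi^b$ and Proposition~\ref{prop:dpp}(1) give
\[
\E[\Gamma^{\pi^b}_\infty-\Gamma^{\pi^b}_\theta\mid\F_\theta]=e^{-q\theta}V_c(X^b_\theta,Y_\theta)\ge0 ,
\]
so $\pi^b$ is self-enforcing.

If $\beta>\beta_a$, then $G^{\phi_a}_\beta\le-\eta$ for some $\eta>0$. Let $\pi$ be admissible from $(x,y)$, with $X\ge0$. Put
\[
c=\operatorname*{ess\,sup}\ \sup_{t\ge0}\big(\phi_a(Y_t)-X_t\big)\in[0,\max\phi_a],\qquad
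\theta=\inf\Big\{t\ge0:X_t+c-\phi_a(Y_t)<\frac\eta{2\beta}\Big\}.
\]
Then $\p(\theta<\infty)>0$. On this event, $X_\theta+c-\phi_a(Y_\theta)\le\eta/(2\beta)$, because $X$ has no downward jumps.

Condition on $\F_\theta$, and use the remainder of $\pi$ from $X_\theta+c$ instead of $X_\theta$. As in the proof of \eqref{eq:shift}, this strategy is admissible and its surplus stays above $X+c\ge\phi_a(Y)$. On $\{\theta<\infty\}$, we therefore have
\[
\E[\Gamma^\pi_\infty-\Gamma^\pi_\theta\mid\F_\theta]\le e^{-q\theta}V_c(X_\theta+c,Y_\theta)\le-\frac\eta2e^{-q\theta}<0 .
\]
So $\pi$ is not self-enforcing.
\end{proof}

\subsection{The Markov additive case}\label{sec:additive}

By Assumption~\ref{as:factor}(2) and Doeblin's theorem, $Y$ has a unique invariant law, and converges to it exponentially fast in total variation, uniformly in $y$. The next result shows that balanced requirements can exploit long-run profitability, while constant requirements are limited by the worst state.

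\begin{proposition}\label{prop:additive}
Suppose that $\mu$ and $\sigma$ depend only on $y$, and that $F\equiv f$. Let $\bar\mu$ be the mean of $\mu$ under the invariant law.
\begin{enumerate}
\item We have $\phi_a=\phi_0+a$ and $\beta_a=\beta_0$ for all $a$.
\item If $\bar\mu\le0$, then $\beta_0=1$. If $\bar\mu>0$, then $\beta_0>1$ for all sufficiently large $f$.
\item If $\E_y\int_0^\infty e^{-qt}\mu(Y_t)\dd t\le0$ for some $y$, then $V>V_c$ for every constant requirement, every $f$ and every $\beta>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (1) follows from translation invariance and uniqueness. For a constant requirement, \eqref{eq:budget} gives $G_1(y)\le\E_y\int_0^\infty e^{-qt}\mu(Y_t)\dd t$. Since $G_\beta<G_1$ for $\beta>1$, Lemma~\ref{lem:sign}(2) proves (3).

For (2), let $\chi(y)=c-\int_0^\infty(\E_y\mu(Y_t)-\bar\mu)\dd t$, with $c$ chosen so that $\min\chi=0$. This is a requirement. The process
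\[
N_t=\int_0^t(\mu(Y_s)-\bar\mu)\dd s-\chi(Y_t)+\chi(Y_0)+\int_0^t\sigma(Y_s)\cdot\dd W_s
\]
is a continuous martingale with $\E N_t^2\le c(1+t^2)$. For a strategy in $\Pi_c$ started from $(\chi(y),y)$, the excess $Q=X-\chi(Y)$ satisfies $\dd Q=(\bar\mu-\ell)\dd t+\dd N+\dd K$. Hence
\[
\sL-\sK=\frac{\bar\mu}q-q\,\E\int_0^\infty e^{-qt}Q_t\dd t .
\]
If $\bar\mu\le0$, then $G^\chi_\beta<0$ for all $\beta>1$, and Proposition~\ref{prop:cp} excludes $\beta_0>1$.

If $f>\bar\mu>0$, take $\ell\equiv f$ and reflect at $\chi(Y)$. It\^o's formula for $e^{-qt}Q_t^2$ gives
\[
2(f-\bar\mu)\,\E\int_0^\infty e^{-qt}Q_t\dd t\le\E\int_0^\infty e^{-qt}\dd\langle N\rangle_t\le c,
\]
with $c$ independent of $f$ and $y$. Thus $G^\chi_1>0$ for large $f$, and Proposition~\ref{prop:cp} excludes $\beta_0=1$.
\end{proof}

For an explicit example, take $E=[-1,1]$ and $\dd Y=-Y\dd t+\sqrt{2(1-Y^2)}\dd W^2$, so that $Y$ is distributed as the cosine of a Brownian motion with variance parameter $2$. With $\bar\mu,A>0$ and $s^2>2A^2$, let
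\[
\mu(y)=\bar\mu+Ay,\qquad\sigma(y)=\Big(\sqrt{s^2-2A^2(1-y^2)},\ 0\Big),\qquad F\equiv f .
\]
Before controls, $X-A(1-Y)$ is a Brownian motion with drift $\bar\mu$ and variance parameter $s^2$. With the requirement $A(1-y)$, the problem with forced injections is the Brownian one of \cite{RRS}, whose value at the origin does not depend on $y$. Hence $\phi_0(y)=A(1-y)$, and $\beta_0>1$ for large $f$. If $A\ge\bar\mu(q+1)/q$, then Proposition~\ref{prop:additive}(3) applies at $y=-1$. In that case, shareholders accept ruin under every constant requirement, however high. Under $\phi_0$, it is optimal for them to keep the firm alive forever whenever $\beta\le\beta_0$.

\appendix

\section{Proof of Proposition~\ref{prop:dpp}}\label{app:dpp}

Choose a countable algebra generating the natural $\sigma$-field at each rational time. Let $\mathcal U$ be the countable family of nonnegative simple adapted processes with rational values and rational switching times built from these algebras. For every $y$ and $t$, it is dense among nonnegative progressive processes in $L^2([0,t]\times\Omega,\mathrm{d}s\otimes\p_y)$, where $\Omega$ is the path space. By \eqref{eq:dom} and \eqref{eq:stab},
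\[
V_c(x,y)=\sup_{u\in\mathcal U}J(x,y;\pi^u).
\]
Each function on the right is Borel, by the Picard construction. Hence $V_c$ is Borel, and choosing the first $\eps$-optimal element of $\mathcal U$ gives a Borel selection.

After $\theta$, apply the selection at $(X_\theta,Y_\theta)$ to the path $(Y_{\theta+\cdot},W_{\theta+\cdot}-W_\theta)$. By \eqref{eq:dom}, the conditional expected discounted amount of the later injections is at most $ce^{-q\theta}(1+X_\theta)$, which is integrable. The resulting strategy is thus in $\Pi_c$, and Assumption~\ref{as:factor}(1) proves (2).

For (1), first let $\pi\in\Pi_c$. Freeze the path up to $\theta$. Under the conditional law, which is $\p_{Y_\theta}$ for the shifted path, the remainder of $\pi$ is a.s.\ a strategy in $\Pi_c$ from $(X_\theta,Y_\theta)$. This is the standard conditioning argument for controlled processes; see \cite{CTT}. Hence $\E[\Gamma^\pi_\infty\mid\F_\theta]\le M_\theta$. For general $\pi$, apply this inequality to the strategy given by (2) at time $\theta'$, and let $\eps\downarrow0$. \qed

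\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

The continuity of the densities and of the paths makes $Y$ a Feller process. Its semigroup is then strongly continuous on $C(E)$, and a finite covering of $E$ gives $\sup_y\p_y(d(Y_t,y)\ge\delta/2)\to0$. The strong Markov property at $\zeta_\delta$ yields (1).

For (2), choose $t<1$ such that $\sup_y\p_y(\zeta_\delta\le t)\le1/4$ and $\Lambda^2t\le1/4$. Choose $m>0$ such that
\[
\Lambda+r(R+1)-m\underline\sigma\le-(R+2)/t .
\]
Let $\mathbb Q$ have density $\exp(-mW^1_t-m^2t/2)$. The law of $Y$ is unchanged under $\mathbb Q$, by independence. Under $\mathbb Q$, the drift of $Z$ on $[0,t]$ is at most $-(R+2)/t$ while $Z\le R+1$. By Doob's inequality, its martingale part stays in $(-1,1)$ on $[0,t]$ with probability at least $3/4$. On that event, $Z$ stays below $R+1$ and reaches $-1$ by time $t$. Hence $\mathbb Q(\rho\le t<\zeta_\delta)\ge1/2$. The Cauchy--Schwarz inequality gives $\p_y(\rho\le t<\zeta_\delta)\ge e^{-m^2t}/4$.

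For (3), take a closed ball $B\subset U$ with centre $y_1$ and radius $2\delta$, and let
\[
\theta=\inf\{t\ge1:Y_t\in B,\ X^0_t=\phi(Y_t)\}.
\]
By Assumption~\ref{as:factor}(2), the event $\{d(Y_1,y_1)<\delta,\ X^0_1\le R\}$ has positive probability for large $R$. Applying (2) after time $1$ gives $\p_y(\theta<\infty)>0$. Finally, $\phi(Y)\le X^u\le X^0$ at positive times. \qed

\section{Proof of Lemma~\ref{lem:null}}\label{app:null}

The argument uses the link between level sets and approximate differentiability, as in the theory of occupation densities \cite{GH}. Write $X-\xi(Y)=A+N$, where $A$ has finite variation and $N_t=\int_0^t\sigma(Y_s)\cdot\dd W_s-\xi(Y_t)$. Given $(Y,W^2,\dots,W^n)$, the increment $N_{t+s}-N_t$ is Gaussian with variance at least $\underline\sigma^2s$. Therefore
\[
\Phi_\eps(t):=\frac1\eps\int_0^\eps\ind_{\{|N_{t+s}-N_t|\le\eps^{3/4}\}}\dd s
\qquad\text{satisfies}\qquad
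\E\Phi_\eps(t)\le\frac{2\eps^{1/4}}{\underline\sigma}.
\]
By Fatou's lemma and Fubini's theorem, a.s.\ $\liminf_j\Phi_{1/j}(t)=0$ for almost every $t$.

Almost every point $t$ of $\{A+N=0\}$ is a density point of this set at which $A$ is differentiable. For such a point, $N_{t+s}-N_t=O(s)$ whenever $t+s$ belongs to the set, so $\Phi_\eps(t)\to1$. The set must therefore be null. \qed

\end{document}
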